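# Permuting the Momentum Is Simulated Annealing: Dimension-Free Guarantees for Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods with global guarantees on nonconvex problems usually owe them to fresh noise. Zhang, Zidan, Jahin, Bao and Liu proposed to use coordinate permutations instead, which preserve norms and create no new values. *Can permutations make a gradient method find the global optimum?* We prove that they can, when they act on the momentum. For every Lipschitz function on a cube, a stochastic heavy-ball method whose momentum is occasionally shuffled follows the Gibbs distributions down to any prescribed temperature. The number of gradients is polynomial in the inverse temperature, the inverse accuracy, the gradient bound, the range of the function and the Wasserstein speed of the annealing path. It has no other dependence on the dimension, and no smoothness is assumed. The guarantee survives when all permutations and step lengths are fixed in advance, so that the optimizer is a deterministic invertible map of its initialization. For normalized momentum with random signs, we also identify exactly which permutation groups succeed: the transitive ones.

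## 1 Introduction

The role of randomization in *local* nonsmooth nonconvex optimization is now well understood. Randomized methods find Goldstein stationary points at a dimension-free rate [1, 2]. Deterministic methods cannot [3], and in fact need exponentially many queries [4, 5].

For *global* optimization, the standard approach adds Gaussian noise and lowers the temperature [6, 7]. Guo, Tao and Chen [8] bound the cost of annealed Langevin dynamics for smooth potentials by the Wasserstein action of the annealing path. Recent work treats annealing with momentum [9] and Langevin methods for classes of nonsmooth potentials [10]. All of these methods inject noise throughout the run.

Zhang et al. [11] suggested a much weaker randomization: when progress stalls, permute the coordinates of the iterate. They argue that this reaches the global optimum while preserving the convergence rate. Their argument gives no iteration bound, and its conclusion fails for gradient descent (Theorem 3.1). However, their algorithm permutes the iterate while leaving the moment estimates in place. On a symmetric objective, this is the same as permuting the momentum. That observation is our starting point.

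Momentum permutation falls outside the usual convergence theory of kinetic methods [12, 13, 14], which requires the randomization alone to bring the momentum to equilibrium. A permutation never changes the multiset of momentum values. For a constant objective the process is not even ergodic, so no mixing rate holds uniformly over the Lipschitz class.

The closest algorithm is Neal's Hamiltonian importance sampling [15], which cools a Hamiltonian system and mixes its momentum by rotations, without a convergence bound. Neal [16] also showed how to make Markov chains invertible when their random numbers are fixed. In statistical physics, random exchanges and flips of momenta have been used to obtain qualitative ergodic properties [17, 18] and to study harmonic systems [19]. To our knowledge, no nonasymptotic guarantee for general objectives was known for a method that explores by permutations.

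*Our Contributions*:

1. **Limitations** (Theorems 3.1 and 3.2). Permuting the iterate does not make gradient descent global. Momentum, random step lengths and random signs do not suffice either.

2. **Permutation performs annealing** (Theorems 4.2 and 4.3). Shuffled momentum tracks the Gibbs path of every Lipschitz function at a dimension-free rate, using only stochastic gradients with a bounded second moment.

3. **Permutation preserves acceleration** (Theorem 4.4). The number of permutations needed is controlled by the nonconvex part of the objective. Convex objectives retain the square-root gain associated with momentum.

4. **Global optimization and an exact criterion** (Corollaries 5.1–5.3). The method reaches the global optimum, in polynomial time on several nonconvex classes. Transitivity characterizes the permutation groups that work.

The proofs are in Appendices A and B.

## 2 Preliminaries

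We consider

$$f_*=\min_{x\in I}f(x),\qquad I=[0,1]^D .\tag{1}$$

Norms of vectors are Euclidean, and $C$ denotes a universal constant.

| Symbol | Meaning |
|---|---|
| $\beta$ | final inverse temperature |
| $K$ | number of epochs, with one permutation per epoch |
| $\tau$, $h$ | mean duration of an epoch, and step size |
| $n=\tau/h$ | mean number of gradients per epoch |
| $p$, $\sigma$ | the momentum and its initial law |
| $\mathcal R$ | the randomization operator |

**Assumption 2.1.** The function $f$ is Lipschitz and $\max f-\min f\le\Delta$. A Borel oracle $g(x,\zeta)$ satisfies $\mathbb E_\zeta\, g(x,\zeta)=\nabla f(x)$ and $\mathbb E_\zeta|g(x,\zeta)|^2\le L^2$ for almost every $x$, where $L>0$. Since $\Delta$ is only an upper bound, we assume $\beta\Delta\ge1$.

**Definition 2.1** (*Gibbs Path and Its Speed*). Let $\mu_b$ have density $\rho_b=e^{-bf}/Z_b$ on $I$. Let $W>0$ satisfy

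$$|\operatorname{Cov}_{\mu_b}(f,\varphi)|\le W\,\|\nabla\varphi\|_{L^2(\mu_b)}\qquad\text{for all } b\in[0,\beta],\ \varphi\in H^1(I).\tag{2}$$

The best constant in (2) is the maximal Wasserstein speed of the curve $b\mapsto\mu_b$. Our bounds depend on

$$\Lambda=\beta(\Delta+\beta LW).$$

**Definition 2.2** (*Momentum Update*). A *kick* with force $u\in\mathbb R^D$ moves $p$ for time $h$ along the vector field

$$V_u(p)=-(1+\alpha)u+\alpha(u\cdot p)\,p .$$

We consider two versions.

- *Plain version.* Here $p\in\mathbb R^M$ with $M\ge2D$, $\sigma$ is the standard Gaussian law, and $\alpha=0$. Vectors of $\mathbb R^D$ are padded with zeros. The kick is simply $p\leftarrow p-hu$.
- *Normalized version.* Here $D\ge2$, $\sigma$ is uniform on the sphere $|p|^2=D$ in $\mathbb R^D$, and $\alpha=1/(D-1)$. This is the isokinetic update of [20, 21]. Its closed form is in Appendix C.

**Definition 2.3** (*Randomization Operator*). In the plain version, $\mathcal R$ is a uniformly random permutation of the $M$ coordinates. In the normalized version, $\mathcal R$ is a random orthogonal matrix. It has *gap* $\gamma\in(0,1]$ if

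$$\|\mathbb E\,\mathcal RQ\mathcal R^\top\|_F^2\le(1-\gamma)\|Q\|_F^2\qquad\text{for every traceless symmetric }Q.\tag{3}$$

**Definition 2.4** (*Shuffled Momentum*). Draw $x$ uniformly from $I$ and, independently, $p\sim\sigma$. Put $\beta_k=k\beta/K$. Epoch $k=0,\dots,K-1$ repeats the following steps.

1. Move $x$ with velocity $(p_1,\dots,p_D)$ for an exponential time of rate $1/h+1/\tau$. Whenever $x_i$ hits $0$ or $1$, reverse $p_i$. We call this a *flight*.
2. With probability $h/(h+\tau)$, set $p\leftarrow\mathcal Rp$ and end the epoch. Otherwise kick with force $\beta_k\,g(x,\zeta)$.

All draws are independent, and the expected number of gradients is $Kn$. Exponential step lengths are borrowed from [2]. In the variable $p/\sqrt{\beta_k}$, the plain version is the heavy-ball method with damping factor $\sqrt{k/(k+1)}$ after epoch $k$.

**Definition 2.5** (*Schedule and Error*). The *schedule* $\omega$ consists of all random draws except the initialization. Let $\nu_k^\omega$ be the law of $(x,p)$ after $k$ epochs **given** $\omega$. The error is

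$$e_k=\mathbb E_\omega\, d_H^2(\nu_k^\omega,\ \mu_{\beta_k}\otimes\sigma),\qquad d_H^2(\nu,\nu')=\int\big(\sqrt{d\nu}-\sqrt{d\nu'}\big)^2\le2 .$$

By convexity, $e_k$ also bounds the squared Hellinger error of the unconditional law.

## 3 The Limitation of Optimizers without Momentum Permutation

For $0<\xi<1/2$, let $\phi_\xi$ be the piecewise linear function on $[0,1]$ through the points

$$(0,1),\qquad(1-2\xi,1),\qquad(1-\xi,2),\qquad(1,0).$$

**Theorem 3.1** (Limitation of Permuting the Iterate). *Let $f(x)=\frac1D\sum_i\phi_{0.01}(x_i)$, so that $f_*=0$. From a uniform initial point, run projected gradient descent with any step sizes, interleaved with any permutations of the iterate. With probability at least $1-e^{-D/100}$, every iterate satisfies $f(x)\ge0.9$.*

**Theorem 3.2** (Limitation of Incomplete Mixing). *Consider shuffled momentum with exact gradients in either of these cases:*

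1) *the plain version, with $\mathcal R$ replaced by random sign changes or by the identity;*

2) *the normalized version, where $\mathcal R$ is always a signed permutation preserving a fixed set $\mathcal O$ with $1\in\mathcal O\subsetneq\{1,\dots,D\}$.*

*There is $\xi>0$ such that $f(x)=\phi_\xi(x_1)$ has the following property. For all $\beta,K,\tau$ and all sufficiently small $h$, the output satisfies $f(x)\ge f_*+1$ with probability at least $1/2$.*

The bounds of the next section improve as $h\to0$. Theorem 3.2 therefore shows that they are due to the permutations, and cannot be explained by the random initialization or step lengths alone.

## 4 Theoretical Analyses on Momentum Permutation

The speed $W$ is always finite, and it can be small even when $f$ has exponentially many local minima.

**Lemma 4.1** (Bounds on the Speed). *Inequality (2) holds with:*

1) *$W=\Delta e^{\beta\Delta/2}$, for every $f$;*

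2) *$W=\Delta e^{\beta a/2}$, if $f=\sum_i f_i(x_i)$ and each $f_i$ has oscillation at most $a$;*

3) *$W=\sqrt D\,\Delta e^{\beta a/2}$, if $f$ is a convex function plus a function of oscillation at most $a$. For permutation-invariant $f$, it suffices that this holds on the chamber $x_1\le\dots\le x_D$.*

Our main result follows.

**Theorem 4.2** (Momentum Permutation Performs Annealing). *Under Assumption 2.1, the plain version with $\tau=1/(\beta L)$ and $h=\tau/n$ satisfies*

$$\max_{k\le K}e_k\le C\left(\frac{\Lambda^2}{K}+\frac{\Lambda^2}{M}+\frac Kn\right).\tag{4}$$

*In particular, error $\eta\in(0,1)$ is reached with $O(\Lambda^2/\eta)$ permutations, a momentum of length $2D+O(\Lambda^2/\eta)$, and*

$$O(\Lambda^4/\eta^3)$$

*stochastic gradients in expectation.*

By Lemma 4.1, the gradient count is bounded in terms of $\beta,\Delta,L,\eta$ alone, in every dimension.

For comparison, annealed Langevin dynamics reaches relative entropy $\eta$ with $\tilde O(D\mathsf H^2\mathsf A^2/\eta^3)$ exact gradients, for an $\mathsf H$-smooth potential on $\mathbb R^D$ and a path of action $\mathsf A$ [8]. The action of our path is at most $\bar{\mathsf A}=\beta^2W^2$, and our count is

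$$O\Big(\big((\beta\Delta)^4+(\beta L)^4\bar{\mathsf A}^2\big)/\eta^3\Big).$$

The domains differ, and Hellinger distance is weaker than relative entropy. With those qualifications, permutations give the same exponents without smoothness and without the factor $D$.

The spare coordinates of the plain version absorb the energy released as $f$ decreases. Normalization removes the need for them.

**Theorem 4.3** (No Spare Coordinates Are Needed). *If $\mathcal R$ has gap $\gamma$, the normalized version with $\tau=1/(\beta L)$ and $h=\tau/n$ satisfies*

$$\max_{k\le K}e_k\le C\left(\frac{\Lambda^2}{\gamma K}+\frac Kn\right).\tag{5}$$

Here are three choices of $\mathcal R$.

- Take a uniform element of a transitive permutation group, followed by independent random signs. The signs remove the off-diagonal entries in (3), and transitivity averages the diagonal. Hence $\gamma=1$.
- Identify $\mathbb R^D$ isometrically with the zero-sum vectors of $\mathbb R^{D+1}$, and permute those $D+1$ coordinates uniformly. This representation is irreducible, so the average in (3) is scalar and therefore zero. Again $\gamma=1$.
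- In the same representation, take one lazy random-walk step with Kassabov's generators. These are generating sets of bounded size whose Cayley graphs on the symmetric groups are uniform expanders [22]. Then $\gamma$ is a universal constant, so a bounded number of fixed permutations suffices.

The next result uses longer epochs when the objective is close to convex.

**Theorem 4.4** (Permutation Preserves Acceleration). *Suppose $f-f_c$ is $L_0$-Lipschitz for some convex Lipschitz $f_c$, where $L_0\le L$. Put $\Lambda_0=\beta(\Delta+\beta L_0W)$. The plain version with $\tau=\beta W/\Lambda_0$ and $h=\tau/n$ satisfies*

$$\max_{k\le K}e_k\le C\left(\frac{\Lambda_0^2}{K}+\frac{\Lambda^2}{M}+\frac{K\Lambda^2}{n\Lambda_0^2}\right).\tag{6}$$

*Thus $O(\Lambda_0^2/\eta)$ permutations and $O(\Lambda_0^2\Lambda^2/\eta^3)$ expected gradients suffice for error $\eta$.*

For convex $f$, the expected duration $K\tau=O(\beta^2\Delta W/\eta)$ is linear in $W$, while the diffusive bound of [8] is quadratic. This is the analogue of the square-root gain known for Gaussian refreshment [13, 14].

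*Idea of the proofs.* We average the square root of the density over the schedule. This average evolves by a linear contraction, and the total squared norm it loses is at most the error $e_k$. Cooling moves the target in a single direction of $L^2$. Up to a time derivative, that direction is a quadratic form in the momentum, and one permutation nearly averages such a form out. The error is therefore controlled by the lost norm, and the two estimates close on each other. No mixing of the full process is needed.

The test function $p\cdot\nabla w$ used in this step is adapted from hypocoercivity [12, 13]. The argument is a quantitative relative of adiabatic theorems without a spectral gap [23].

## 5 Consequences for Global Optimization

Let $\mathrm{vol}_\epsilon$ be the volume of $\{x\in I:f(x)\le f_*+\epsilon/2\}$.

**Corollary 5.1** (Reaching the Global Optimum). *Let $\beta\ge\frac2\epsilon\log\frac1{\eta\,\mathrm{vol}_\epsilon}$. With $O(\Lambda^4/\eta^3)$ expected gradients, the output of shuffled momentum satisfies $f(x)\le f_*+\epsilon$ with probability at least $1-4\eta$. In particular:*

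1) *the cost is polynomial in $D,L,1/\epsilon,1/\eta$ for the functions of Lemma 4.1(3) with $a\le\epsilon/D$;*

2) *for fixed $\epsilon$ and $\eta$, $O(D^6)$ exact gradients suffice for the function of Theorem 3.1.*

For general $f$, the required $\beta$ grows with $D$ and the bound is exponential or worse. No method avoids exponential cost on the whole Lipschitz class [24].

Call the method *consistent* if, for every Lipschitz $f$ and every $\epsilon>0$, there are $\beta,K,\tau$ such that $\mathbb Ef(x)\le f_*+\epsilon$ for all sufficiently small $h$.

**Corollary 5.2** (Exactly Which Permutations Work). *Let $\Gamma$ be a group of permutations of $\{1,\dots,D\}$. Let $\mathcal R$ be a uniform element of $\Gamma$ followed by independent random signs. The normalized version is consistent if and only if $\Gamma$ is transitive.*

**Corollary 5.3** (The Schedule Can Be Fixed). *Suppose $e_K\le\eta$. With probability at least $1-\sqrt\eta$ over the schedule, the optimizer is a deterministic, almost everywhere invertible map that sends the initial law to within squared Hellinger distance $\sqrt\eta$ of $\mu_\beta\otimes\sigma$.*

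*In the plain version, one run and one function value also estimate the partition function:*

$$\mathbb E\Big(\sqrt{\hat Z/Z_\beta}-1\Big)^2\le\eta,\qquad \hat Z=\exp\Big(\tfrac12|p_{\rm start}|^2-\tfrac12|p_{\rm end}|^2-\beta f(x_{\rm end})\Big).$$

The estimator $\hat Z$ is Jarzynski's [25].

## 6 Conclusion

Permutation randomization turns a gradient method into a global optimizer when it is applied to the momentum. It does so for every Lipschitz objective, with a dimension-free rate at each temperature, because annealing only requires the randomization to average quadratic forms. We do not claim that the gradient counts are optimal among all algorithms. The analysis uses a random initial momentum and does not cover ADAM's adaptive scaling, and we report no experiments.

## Appendix A: Proofs for Section 3

**Proof of Theorem 3.1.** A coordinate with value in $(0,0.98)$ has zero partial derivative. Its value is kept by gradient steps and only relocated by permutations. By Hoeffding's inequality, at least $0.9D$ initial coordinates lie in this interval, except with probability $e^{-2(0.08)^2D}\le e^{-D/100}$. Each contributes $1/D$ to $f$ forever. ∎

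**Proof of Theorem 3.2.** Define a kinetic energy by

$$\kappa(p)=p_1^2/2\quad\text{in case 1},\qquad \kappa(p)=(D-1)\log\frac{\sqrt D}{|p_{\mathcal O^c}|}\quad\text{in case 2}.$$

In both cases $\kappa\ge0$, and $\kappa$ is unchanged by flights and by $\mathcal R$. For $u$ parallel to the first axis,

$$V_u\cdot\nabla\kappa=-u\cdot p=-\operatorname{div}_\sigma V_u,$$

where the last identity is (B1) below. Hence every step preserves the measure $e^{\kappa}\,dx\,d\sigma$. The initial density with respect to this measure is at most $1$. So at the end of each epoch,

$$\mathbb P(x_1>1-2\xi,\ \kappa\le t)\le2\xi e^t.\tag{A1}$$

Choose $c$ with $\sigma(\kappa\le c)>0.9$. Put $b_*=2c+4$, and choose $\xi$ with $2\xi e^{c+1+2b_*}\le0.1$. Write $\phi=\phi_\xi$. During epoch $k$, let

$$\mathcal E=\kappa(p)+\beta_k\big(\phi(x_1)-2\big).$$

Let $y_k$ be the value of $x_1$ at the end of epoch $k$. Passing to the next epoch changes $\mathcal E$ by $\frac\beta K(\phi(y_k)-2)$. This change is never positive, and it equals $-\beta/K$ when $y_k\le1-2\xi$. Let $N_t$ be the sum of all other changes of $\mathcal E$ up to time $t$.

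We claim that $\sup_t|N_t|\to0$ in probability as $h\to0$, with the other parameters fixed. Kicks and epoch ends form independent Poisson processes of rates $1/h$ and $1/\tau$. A flight changes $\mathcal E$ at rate $\beta_k\phi'(x_1)p_1$. A kick changes it by $-h\beta_k\phi'(x_1)p_1+O(h^2)$. Thus $N_t$ is a martingale with predictable quadratic variation $O(h)\int_0^tp_1^2\,ds$, plus a remainder of mean total variation $O(h)$.

In case 2, $|p_1|\le\sqrt D$. In case 1, $|p_1|$ grows by at most $O(h)$ per kick. The expected quadratic variation over the whole run is therefore $O(h)$, and Doob's inequality proves the claim.

For small $h$, the event $\Omega_0=\{\kappa(p_{\rm start})\le c,\ \sup_t|N_t|\le1\}$ thus has probability at least $0.9$. On $\Omega_0$ we always have $\mathcal E\le c+1$. If $\beta_k<b_*$, this gives $\kappa\le c+1+2b_*$ in epoch $k$, so (A1) yields

$$\mathbb P(\Omega_0,\ y_k>1-2\xi)\le0.1.\tag{A2}$$

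Let $j$ be the last epoch with $\beta_j<b_*$. If $j=K-1$, then (A2) proves the theorem.

Otherwise $\beta_{j+1}\ge b_*$. By (A2) and Markov's inequality, with probability at least $0.9-0.1-0.2=0.6$ the event $\Omega_0$ holds, $y_j\le1-2\xi$, and at least half of $y_0,\dots,y_j$ are at most $1-2\xi$. From epoch $j+1$ on, we then have

$$\mathcal E\le c+1-b_*/2<0 .$$

Since $\mathcal E\ge0$ whenever $x_1=1-\xi$, the coordinate $x_1$ stays in $[0,1-\xi)$, where $\phi\ge1$. ∎

## Appendix B: Proofs for Sections 4 and 5

**Proof of Lemma 4.1.** If $\mu_b$ has Poincaré constant $C_P$, then

$$|\operatorname{Cov}_{\mu_b}(f,\varphi)|\le\Delta\sqrt{C_P}\,\|\nabla\varphi\|_{L^2(\mu_b)}.$$

The three bounds follow from these standard facts [26, 27].

- A log-concave measure on a convex set of diameter $d$ has $C_P\le d^2/\pi^2$.
- The constant of a product measure is the largest constant of its factors.
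- Multiplying a density by $e^{-U}$ multiplies $C_P$ by at most $e^{\operatorname{osc}U}$.

For permutation-invariant $f$, the mean of $f$ is the same on each of the $D!$ convex chambers. The covariance is then the average of the covariances within the chambers. Apply the bound on each chamber and use Cauchy–Schwarz. ∎

### B.1 The velocity field of the Gibbs path

Write $\bar f_b=f-\int f\,d\mu_b$, and let $\|\cdot\|_b$ be the norm of $L^2(\mu_b)$, using the Frobenius norm for matrices. Let $L_0$ be as in Theorem 4.4. The choice $f_c=0$, $L_0=L$ is always allowed.

**Lemma B.1.** *For each $b\in[0,\beta]$ there is a function $w$ on $I$, whose even $2$-periodic extension is locally $H^2$, such that $v=\nabla w$ satisfies*

$$\operatorname{div}v-b\nabla f\cdot v=\bar f_b,$$

$$\|v\|_b\le W,\qquad\|\operatorname{div}v\|_b\le\Delta+\beta LW,\qquad\|\nabla^2w\|_b\le\Delta+\beta L_0W .$$

*Proof.* By (2) and the Riesz theorem, there is $w\in H^1(I)$ with $\|\nabla w\|_b\le W$ and

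$$\int\nabla w\cdot\nabla\varphi\,d\mu_b=-\int\bar f_b\,\varphi\,d\mu_b\qquad\text{for all }\varphi\in H^1(I).$$

Replace $\varphi$ by $\varphi/\rho_b$. This shows that $w$ is a weak Neumann solution of $\operatorname{div}\nabla w=\bar f_b+b\nabla f\cdot\nabla w$, whose right side is in $L^2$. Hence the cosine series of $w$ converges in $H^2$. This proves everything except the last bound.

For that bound it suffices, by approximation, to prove

$$\|\nabla^2w\|_b\le\|\ell\|_b+bL_0\|v\|_b,\qquad \ell:=\operatorname{div}v-b\nabla f\cdot v,$$

for every cosine polynomial $w$. For such $w$, both $v$ and $\nabla^2w\,v$ are tangent to the faces of $I$. Also,

$$\|\nabla^2w\|_F^2-(\operatorname{div}v)^2=\operatorname{div}\big(\nabla^2w\,v-v\operatorname{div}v\big).$$

Integrating against the Lipschitz density $\rho_b$ gives

$$\|\nabla^2w\|_b^2=\|\ell\|_b^2+b\int\nabla f\cdot(\ell v+\nabla^2w\,v)\,d\mu_b .$$

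The $j$-th coordinate of $\rho_b(\ell v+\nabla^2w\,v)$ is $\operatorname{div}(\rho_bv_jv)$. So for smooth convex $f_c$,

$$\int\nabla f_c\cdot(\ell v+\nabla^2w\,v)\,d\mu_b=-\int v^\top\nabla^2f_c\,v\,d\mu_b\le0 .$$

The left side stays nonpositive for convex Lipschitz $f_c$, by extending $f_c$ to $\mathbb R^D$ and mollifying. Therefore

$$\|\nabla^2w\|_b^2-\|\ell\|_b^2\le bL_0\|v\|_b\big(\|\ell\|_b+\|\nabla^2w\|_b\big),$$

which gives the claim. ∎

### B.2 Square roots of densities

We work in the real Hilbert space $L^2(dx\otimes\sigma)$, with norm $\|\cdot\|$. Given the schedule, each step is an almost everywhere invertible map that preserves null sets. It therefore acts on square roots of densities by a unitary operator.

*Flights* preserve $dx\otimes\sigma$. Composition with a flight of duration $s$ is a unitary group $e^{s\mathcal T}$, where $\mathcal T$ is skew-adjoint. Square roots of densities evolve by $e^{-s\mathcal T}$. Unfolding the reflections turns a flight into a linear flow on $(\mathbb R/2\mathbb Z)^D$. Consider a function whose unfolding is a polynomial in $p$ with $H^1$ coefficients. It lies in the domain of $\mathcal T$, and $\mathcal T$ acts on it as $\sum_{i\le D}p_i\partial_{x_i}$.

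*Kicks* are governed in both versions by the identity

$$\operatorname{div}_\sigma V_u=u\cdot p.\tag{B1}$$

For the Gaussian this is immediate. On the sphere, $V_u$ is $-D/(D-1)$ times the tangential gradient of $u\cdot p$, and the spherical Laplacian of $u\cdot p$ is $-\frac{D-1}D\,u\cdot p$. Hence a kick acts on square roots of densities by the unitary operator $e^{-hB_u}$, where

$$B_u=V_u\cdot\nabla_p+\tfrac12\,u\cdot p .$$

Define

$$\mathcal K_k=\mathbb E_\zeta\,e^{hB_{\beta_kg(x,\zeta)}},\qquad\mathcal L_k=\mathcal T+\frac{\mathcal K_k-1}h,\qquad\mathcal A_k=\mathcal T+B_{\beta_k\nabla f(x)}.$$

The operator $\mathcal K_k$ is a contraction, because it is an average of unitary operators.

*Permutations* act on average by $(\Pi Y)(x,p)=\mathbb E\,Y(x,\mathcal R^{-1}p)$. In the plain version $\Pi$ is an orthogonal projection, and we put $\mathcal P=1-\Pi$ and $\gamma=1$.

In the normalized version, let $\mathcal P$ be the orthogonal projection onto the functions $p^\top Q(x)p$ with $Q(x)$ symmetric and traceless. This space and its complement are invariant under all orthogonal maps of $p$. Moreover, $\int(p^\top Qp)^2d\sigma=\frac{2D}{D+2}\|Q\|_F^2$ for such $Q$. Using (3), we obtain in both versions

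$$\|Y\|^2-\|\Pi Y\|^2\ge\gamma\|\mathcal PY\|^2.\tag{B2}$$

Let $G_k$ be the average over $\omega$ of the square root of the density of $\nu_k^\omega$. Let $Y_k$ be the same average just before the permutation that ends epoch $k$. Then $G_{k+1}=\Pi Y_k$, and both vectors have norm at most $1$. Put $\psi_k=\sqrt{\rho_{\beta_k}}$. We have $G_0=\psi_0=1$ and

$$e_k=2-2\langle G_k,\psi_k\rangle=\|G_k-\psi_k\|^2+\big(1-\|G_k\|^2\big).\tag{B3}$$

**Lemma B.2** (One Epoch). *For $\varphi$ in the domain of $\mathcal T$,*

$$\langle Y_k-G_k,\varphi\rangle=\tau\langle Y_k,\mathcal L_k\varphi\rangle.\tag{B4}$$

*Moreover,*

$$\delta_k:=\|G_k\|^2-\|G_{k+1}\|^2\ge\|Y_k-G_k\|^2+\gamma\|\mathcal PY_k\|^2.\tag{B5}$$

*Proof.* Let $\lambda=1/h+1/\tau$. An averaged flight acts by $\mathcal F=\lambda(\lambda+\mathcal T)^{-1}$. By independence, summing over the number of kicks gives

$$Y_k=\frac1{\lambda\tau}\sum_{j\ge0}\Big(\frac{\mathcal F\mathcal K_k^*}{\lambda h}\Big)^j\mathcal FG_k .$$

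The series converges because $\lambda h>1$. It follows that $Y_k=(\lambda+\mathcal T)^{-1}(G_k/\tau+\mathcal K_k^*Y_k/h)$. So $Y_k$ is in the domain of $\mathcal T$ and $Y_k-G_k=\tau\mathcal L_k^*Y_k$, which is (B4).

Since $\mathcal T$ is skew-adjoint and $\mathcal K_k$ is a contraction, $\langle Y_k-G_k,Y_k\rangle\le0$. Hence $\|G_k\|^2\ge\|Y_k\|^2+\|Y_k-G_k\|^2$. Adding (B2) gives (B5). ∎

**Lemma B.3** (Discretization). *Suppose that $\varphi(x,\cdot)$ is constant for every $x$, or linear for every $x$. Then*

$$\|(\mathcal L_k-\mathcal A_k)\varphi\|\le\epsilon_h\|\varphi\|,\qquad\epsilon_h=Ch\beta^2L^2 .$$

*Proof.* For a fixed vector $a$,

$$V_u\cdot\nabla_p(a\cdot p)=-(1+\alpha)\,u\cdot a+\alpha(u\cdot p)(a\cdot p),\qquad0\le\alpha\le1 .$$

Thus $B_u^21$ and $B_u^2(a\cdot p)$ are polynomials with bounded coefficients in $u\cdot p$, $a\cdot p$, $|u|^2$ and $u\cdot a$. They are homogeneous of degree two in $u$, and the second is linear in $a$.

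Under $\sigma$, the even moments of a linear form are at most the Gaussian ones, and its second moment equals the Gaussian one. Consequently

$$\|B_u^2\varphi(x,\cdot)\|_{L^2(\sigma)}\le C|u|^2\|\varphi(x,\cdot)\|_{L^2(\sigma)}.$$

Now use

$$e^{hB_u}\varphi-\varphi-hB_u\varphi=\int_0^h(h-s)\,e^{sB_u}B_u^2\varphi\,ds$$

with $u=\beta_kg(x,\zeta)$. The operator $B_u$ is linear in $u$, $\mathbb Eu=\beta_k\nabla f$, and $\mathbb E|u|^2\le\beta^2L^2$. Averaging over $\zeta$ and integrating over $x$ proves the lemma. ∎

This proof differentiates only in $p$, which is why $f$ need not be smooth.

### B.3 The cooling direction

Put $X=\Delta+\beta L_0W$ in the plain version and $X=\Delta+\beta LW$ in the normalized version. Terms containing $M$ are omitted in the normalized version.

**Lemma B.4.** *We have $\mathcal A_k\psi_k=0$. There is also a decomposition*

$$\bar f_{\beta_k}\psi_k=\mathcal A_k\chi-r-q\tag{B6}$$

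*with the following properties:*

- *$\chi$ is linear in $p$, lies in the domain of $\mathcal T$, and satisfies $\|\chi\|\le\sqrt2\,W$;*
- *$\mathcal Pr=r$ and $\|r\|\le3X$;*
- *in the plain version, $\Pi q=q$, $\int q(x,p)\,d\sigma(p)=0$ and $\beta\|q\|\le2\Lambda/\sqrt M$;*
- *in the normalized version, $q=0$.*

*Proof.* Write $b=\beta_k$ and $\psi=\psi_k$. Since $\nabla\psi=-\frac b2\psi\nabla f$,

$$\mathcal A_k(\psi\varphi)=\psi\,\big(\mathcal T\varphi+V_{b\nabla f}\cdot\nabla_p\varphi\big).\tag{B7}$$

Taking $\varphi=1$ gives $\mathcal A_k\psi=0$. Take $w$ and $v$ from Lemma B.1.

*Plain version.* Let $E:\mathbb R^D\to\mathbb R^M$ pad with zeros. Let $J:\mathbb R^D\to\mathbb R^M$ pad a vector $y$ with $M-D$ copies of $-\sum_iy_i/(M-D)$. Then $\mathbf 1^\top J=0$, $E^\top J$ is the identity, and $\|J\|^2\le1+D/(M-D)\le2$. Set

$$\chi=\psi\;p\cdot Jv,\qquad Q=J\,\nabla^2w\,E^\top .$$

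Clearly $\|\chi\|\le\sqrt2W$. For $i\le D$, the term $\psi p_i\partial_iw$ unfolds to the same expression in the even extensions of $\psi$ and $w$. For $i>D$, the coefficient of $p_i$ unfolds to its even extension. All these coefficients are in $H^1$, so $\chi$ is in the domain of $\mathcal T$.

Since $\operatorname{tr}Q=\operatorname{div}v$, identity (B7) gives

$$\mathcal A_k\chi=\psi\,(p^\top Qp-b\nabla f\cdot v)=\psi\,\big(\bar f_b+p^\top Qp-\operatorname{tr}Q\big).\tag{B8}$$

A uniform permutation replaces each $p_i^2$, on average, by $\frac1M\sum_jp_j^2$. It replaces each $p_ip_j$ with $i\ne j$ by $\frac1{M(M-1)}\sum_{l\ne m}p_lp_m$. The off-diagonal entries of $Q$ sum to $-\operatorname{tr}Q$, because $\mathbf 1^\top Q=0$. Therefore

$$\Pi(p^\top Qp)=S(p)\operatorname{tr}Q,\qquad S(p)=\frac1{M-1}\sum_i(p_i-\bar p)^2 ,$$

where $\bar p$ is the mean of the coordinates. The sample variance $S$ has mean $1$ and variance $2/(M-1)\le4/M$. Put

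$$q=\psi\,(S-1)\operatorname{div}v,\qquad r=(1-\Pi)\big[\psi\,(p^\top Qp-\operatorname{tr}Q)\big].$$

Then (B6) holds, and the properties of $q$ follow from Lemma B.1. A Gaussian quadratic form has variance at most $2\|Q\|_F^2$, so $\|r\|\le2\|\nabla^2w\|_b\le2X$.

*Normalized version.* Set

$$\chi=\psi\;p\cdot v,\qquad Q=\nabla^2w+\alpha b\,v\nabla f^\top .$$

As before, $\chi$ is in the domain of $\mathcal T$, and $\|\chi\|\le W$. By (B7),

$$\mathcal A_k\chi=\psi\,\big(p^\top Qp-(1+\alpha)b\nabla f\cdot v\big)=\psi\,\big(\bar f_b+p^\top Qp-\operatorname{tr}Q\big).$$

Put $r=\psi\,(p^\top Qp-\operatorname{tr}Q)$. Since $|p|^2=D$, this is $\psi$ times the quadratic form of the traceless symmetric part of $Q$. Hence $\mathcal Pr=r$ and $\|r\|\le\sqrt2\,\|Q\|_b\le2\sqrt2\,X$. ∎

### B.4 Proof of Theorems 4.2, 4.3 and 4.4

Let $\vartheta=\beta/K$. Direct differentiation gives

$$\partial_b\sqrt{\rho_b}=-\tfrac12\bar f_b\sqrt{\rho_b},\qquad\partial_b^2\sqrt{\rho_b}=\big(\tfrac14\bar f_b^2-\tfrac12\operatorname{Var}_{\mu_b}f\big)\sqrt{\rho_b}.$$

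The second derivative has norm at most $\Delta^2/4$, so

$$\big\|\psi_k-\psi_{k+1}-\tfrac\vartheta2\bar f_{\beta_k}\psi_k\big\|\le\vartheta^2\Delta^2/8 .$$

Since $\psi_{k+1}$ does not depend on $p$, we have $\langle G_{k+1},\psi_{k+1}\rangle=\langle Y_k,\psi_{k+1}\rangle$. By (B3),

$$e_{k+1}-e_k=2\langle G_k-Y_k,\psi_k\rangle+2\langle Y_k,\psi_k-\psi_{k+1}\rangle .$$

By (B4), Lemma B.3 and $\mathcal A_k\psi_k=0$, the first term is at most $2\tau\epsilon_h$. Thus

$$e_{k+1}-e_k\le2\tau\epsilon_h+\frac{\vartheta^2\Delta^2}4+\vartheta\,\langle Y_k,\bar f_{\beta_k}\psi_k\rangle.\tag{B9}$$

We bound the last inner product through the three terms of (B6). By (B4) and Lemma B.3,

$$|\langle Y_k,\mathcal A_k\chi\rangle|\le\sqrt2\,W\big(\|Y_k-G_k\|/\tau+\epsilon_h\big).$$

Next, $|\langle Y_k,r\rangle|\le3X\|\mathcal PY_k\|$. Finally, in the plain version, the properties of $q$ and (B3) give

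$$|\langle Y_k,q\rangle|=|\langle G_{k+1}-\psi_{k+1},q\rangle|\le\|q\|\sqrt{e_{k+1}} .$$

Put $a^2=2W^2/\tau^2+9X^2/\gamma$. By (B5) and Cauchy–Schwarz,

$$\langle Y_k,\bar f_{\beta_k}\psi_k\rangle\le a\sqrt{\delta_k}+\sqrt2\,W\epsilon_h+\frac{2\Lambda}{\beta\sqrt M}\sqrt{e_{k+1}}.\tag{B10}$$

Let $e=e_m$ be the largest of $e_0,\dots,e_K$. By (B3),

$$\sum_{k<m}\delta_k=1-\|G_m\|^2\le e,\qquad\text{so}\qquad\sum_{k<m}\sqrt{\delta_k}\le\sqrt{Ke}.$$

Sum (B9) over $k<m$, using (B10) and $e_0=0$:

$$e\le\epsilon_h\big(2K\tau+\sqrt2\beta W\big)+\frac{\beta^2\Delta^2}{4K}+\Big(\frac{\beta a}{\sqrt K}+\frac{2\Lambda}{\sqrt M}\Big)\sqrt e .$$

An inequality $e\le c_1+c_2\sqrt e$ implies $e\le2c_1+c_2^2$. Since $\Delta\le X$, we obtain for all $\tau,h>0$

$$\max_{k\le K}e_k\le C\left[\frac{\beta^2}K\Big(\frac{W^2}{\tau^2}+\frac{X^2}\gamma\Big)+\frac{\Lambda^2}M+h\beta^2L^2(K\tau+\beta W)\right].\tag{B11}$$

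For Theorems 4.2 and 4.3, take $L_0=L$, $\tau=1/(\beta L)$ and $h=\tau/n$. Then $\beta W/\tau\le\Lambda$ and $\beta X=\Lambda$. The last term in the bracket is at most $(K+\Lambda)/n$. We may assume $K\ge\Lambda$, since otherwise $\Lambda^2/K>1$ and the bounds are trivial. This gives (4) and (5).

For Theorem 4.4, we have $\beta W/\tau=\beta X=\Lambda_0$ and $\beta L\tau\le\Lambda/\Lambda_0$. The last term is at most $(K+\Lambda_0)\Lambda^2/(n\Lambda_0^2)$, and we may likewise assume $K\ge\Lambda_0$. This gives (6).

The stated counts follow by making each term a small multiple of $\eta$. ∎

### B.5 Proofs of the corollaries

**Proof of Corollary 5.1.** Let $A=\{f>f_*+\epsilon\}$. Then $\mu_\beta(A)\le e^{-\beta\epsilon/2}/\mathrm{vol}_\epsilon\le\eta$. For any two laws, $\sqrt{\nu(A)}\le\sqrt{\nu'(A)}+d_H(\nu,\nu')$. So the failure probability is at most $2\eta+2e_K$, and Theorem 4.2 gives $e_K\le\eta$.

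1) Let $R=\max(1,2L\sqrt D/\epsilon)$. Shrinking $I$ by the factor $1/R$ towards a minimizer shows that $\mathrm{vol}_\epsilon\ge R^{-D}$. Take $\beta=\frac2\epsilon\log(R^D/\eta)$. Then $e^{\beta a/2}\le R/\eta$, and the range of $f$ is at most $L\sqrt D$. By Lemma 4.1(3), $\Lambda$ is polynomial.

2) Here $\mathrm{vol}_\epsilon\ge(\epsilon/400)^D$ for $\epsilon\le1$, so we can take $\beta=O(D)$. Lemma 4.1(2) with $a=2/D$ gives $W=O(1)$. Since $L=200/\sqrt D$, we have $\Lambda=O(D^{3/2})$. ∎

**Proof of Corollary 5.2.** If $\Gamma$ is transitive, then $\gamma=1$. Theorem 4.3 and the preceding argument give consistency, because $f$ is bounded. Otherwise, apply Theorem 3.2 with $\mathcal O$ equal to the orbit of $1$. ∎

**Proof of Corollary 5.3.** Every step is almost everywhere invertible, so the first claim is Markov's inequality. In the plain version, every step preserves Lebesgue measure on $I\times\mathbb R^M$. The Lebesgue density of $\nu_K^\omega$ at the output therefore equals the initial density at the input. Hence $d(\mu_\beta\otimes\sigma)/d\nu_K^\omega$, evaluated at the output, is $\hat Z/Z_\beta$. The displayed expectation is then exactly $e_K$. ∎

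## Appendix C: Pseudo Code

```
Algorithm 1: Shuffled momentum (plain version)
Input: beta, K, tau, h, M
x ~ Uniform([0,1]^D);  p ~ N(0, I_M)
for k = 0, ..., K-1:
    loop:
        s ~ Exponential(rate 1/h + 1/tau)
        x <- x + s * p[1:D], reflecting x and p at the faces
        with probability h/(h + tau): exit loop
        p[1:D] <- p[1:D] - h * (k * beta / K) * g(x, fresh sample)
    p <- a uniformly random permutation of p
return x
```

For the normalized kick with force $u\ne0$, put $\theta=p/\sqrt D$, $z=-u/|u|$ and $t=h\sqrt D\,|u|/(D-1)$. Then

$$p\leftarrow\sqrt D\;\frac{\theta+\big(\sinh t+(\cosh t-1)\,z\cdot\theta\big)z}{\cosh t+(z\cdot\theta)\sinh t}.$$
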